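# Two Sharp Thresholds for Minimum-Support Outlier Detection in Clustered Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor node (mote) is commonly declared an outlier when the number of motes with similar readings falls below a *minimum support*. The framework of Giatrakos, Deligiannakis, Garofalakis and Kotidis saves bandwidth by approximating the similarity tests, but it may still pass a linear number of compressed readings between clusters. We study when this can be avoided.

Let the minimum support be a fixed fraction, at most $1/4$, of the $n$ motes. Let readings be polynomially bounded vectors of at least logarithmic dimension, compared by Euclidean distance. Allow the distance threshold, but not the support count, to be relaxed by a constant factor $c$. On a path of equal clusters, and on inputs with at most one outlier, we prove that the randomized communication needed per link is $\tilde\Theta(n)$ for $1<c<c_1$, is $\tilde\Theta(\sqrt n)$ for $c_1<c<c_2$, and is polylogarithmic for $c>c_2$. Here $c_1\approx1.5209$ and $c_2\approx1.6914$ are explicit algebraic numbers. The lower bounds allow unlimited interaction. The protocols work on every connected network and report $t$ outliers with $\tilde O(t)$ additional bits per link.

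**Keywords:** Sensor Network, Outlier, Minimum Support, Communication Complexity, Approximation Threshold

## 1. Introduction

A mote cannot tell from its own readings whether they are unusual. It needs evidence from other motes, and this evidence must travel by radio. Under the minimum-support definition, which goes back to distance-based outliers [3], a mote is normal if enough motes have readings close to its own. These supporters may be scattered over the network, so the main difficulty lies in the communication between clusters.

**Prior Work.** TACO [2] and its omnibus extension by Giatrakos et al. [1] compress each window of readings to a short bitmap. A clusterhead counts support within its cluster, and motes that remain unsupported are forwarded along a path of clusterheads. The minimum support may be a percentage of the motes, and is 5–10% in the experiments of [1]. The support count is kept exact, while the similarity tests are approximate.

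Tolerating a larger error shortens the bitmaps, but it does not reduce their number in the worst case. For example, if every cluster is smaller than the minimum support, every mote is a potential outlier.

Two elementary observations suggest that more is possible. If the support count may be approximate, a small uniform sample of the motes suffices. If the count is exact but the distance threshold may be tripled, it suffices to count the motes within twice the threshold of each sampled mote. Neither observation applies to an exact count with a smaller tolerance.

**Our Contributions.** We determine the worst-case intercluster bandwidth, up to logarithmic factors, for every constant tolerance $c>1$ except two boundary values. Throughout, distances are Euclidean, vectors are polynomially bounded, and the minimum support is a fixed fraction $\alpha$ of the $n$ motes.

- For $c>c_2\approx1.6914$, a randomized protocol reports the outliers with $\tilde O(1+t)$ bits per link, where $t$ is the number of outliers (Theorem 1). When outliers are rare, this is exponentially less than forwarding all potential outliers.
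- For $c>c_1\approx1.5209$, a second protocol uses $\tilde O(\sqrt n+t)$ bits per link (Theorem 2).
- Both thresholds and both exponents are optimal when $\alpha\le1/4$ and the dimension is at least a sufficiently large multiple of $\log n$. On a path of equal clusters, every protocol needs $\Omega(\sqrt n)$ bits per link on average below $c_2$, and $\Omega(n)$ below $c_1$. This holds even when there is at most one outlier (Theorem 3).

Thus, below $c_1$, the intercluster phase of [1] can be improved in the worst case only by logarithmic factors. Above $c_1$ it can be improved polynomially, and above $c_2$ exponentially. These results are asymptotic, and the constants in our protocols are large.

**Roadmap.** Section 2 defines the problem. Section 3 develops the tools shared by the two protocols, which are presented in Section 4. Section 5 proves the lower bounds. Section 6 discusses related work and Section 7 concludes.

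## 2. Preliminaries

### 2.1. Network and Data Organization

There are $n$ motes in $k\le n$ clusters. The clusterheads form a connected graph, and one of them is the base station. Each mote holds a vector in $\mathbb R^d$ that represents its current window. We study the cost of one outlier report, that is, of one tumble or one slide.

All nodes share a random seed, and local computation is free. Messages are self-delimiting and name their sender and receiver. They are sent one at a time, and the receiver of a message acts next. The base station starts and ends the protocol. We count the bits exchanged between clusterheads.

The notation $\tilde O$ hides powers of $\log n$. Constants may depend on the parameters $\alpha$ and $c$ defined next, and $n$ is sufficiently large.

### 2.2. Outlier Definition

Scale the distance threshold to $1$, and assume that all vectors then have norm $n^{O(1)}$. Let $P$ be the multiset of vectors, whose elements we identify with the motes. Put
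$$N_\rho(x)=\{y\in P:\|x-y\|\le\rho\}.$$
The elements of $N_1(x)$ are the *neighbors* of $x$. Fix $\alpha\in(0,1)$ and let $s=\lceil\alpha n\rceil$. A mote is its own neighbor, so $s$ corresponds to $minSup+1$ in [1].

A mote $x$ is an *outlier* if $|N_1(x)|<s$, and a *$c$-outlier* if $|N_c(x)|<s$. The base station must output a **$c$-report**: a set that contains every $c$-outlier and contains only outliers. In other words, pairs at distance between $1$ and $c$ may be treated as similar or as dissimilar. We write $t$ for the number of outliers. The protocols do not need to know $t$.

### 2.3. Similarity Measures and the Two Thresholds

For unit vectors, $\|x-y\|^2=2(1-\langle x,y\rangle)$. Cosine similarity, the correlation coefficient, inner product correlation and the RV coefficient are all inner products of suitably normalized windows [1]. Our protocols therefore apply to each of them. For a similarity threshold $\Phi$, a factor $c$ in distance is a factor $c^2$ in $1-\Phi$.

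For $u\ge2$ and $0<\lambda\le1$, let
$$F(u,\lambda)=\frac{(u-1)^2}{\lambda}+\frac1{u-\lambda}.$$
Differentiation shows that $F$ is strictly increasing in $u$ and decreasing in $\lambda$. Define $c_1,c_2>\sqrt2$ by
$$F(c_1^2,\tfrac12)=4,\qquad F(c_2^2,1)=4. \tag{1}$$
Thus $c_1^2=2.31309\ldots$ is a root of $2u^3-5u^2+2$, and $c_2^2=2.86080\ldots$ is a root of $u^3-3u^2-u+4$.

| Symbol | Description |
|---|---|
| $n,\ k,\ t$ | numbers of motes, clusters and outliers |
| $s=\lceil\alpha n\rceil$ | required number of neighbors |
| $c$ | tolerance on the distance threshold |
| $E,\ A$ | outliers found by screening; undecided motes |
| $C,\ o,\ a$ | a round set, its center and its radius |
| $I,\ S,\ O$ | inner zone, shell and outer zone of a round set |

Table 1: Frequently used symbols.

## 3. Basic Framework

In Sections 3 and 4 we assume $c_1<c\le2$. The upper limit loses nothing, because a $c$-report is also a report for every larger tolerance.

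### 3.1. Processing at the Sensor Level

Fix a small constant $\epsilon>0$. Each mote applies a common Johnson–Lindenstrauss map [4] into $O(\log n)$ dimensions, rounds and rescales the result, and sends it to its clusterhead in $O(\log^2n)$ bits. With probability $1-n^{-2}$, distances at most $1$ remain at most $1$, and distances above $c$ remain above $c-\epsilon$.

A $(c-\epsilon)$-report for the new points is then a $c$-report for the original ones, and the number of outliers does not grow. All our conditions on $c$ are strict inequalities. We may therefore assume from now on that $d=O(\log n)$ and that each point is described by $O(\log^2n)$ bits.

### 3.2. Intercluster Primitives and Screening

A set of motes is *known* if each clusterhead knows which of its own motes belong to it. A *step* is one of three operations:

- broadcasting a point and its identifier;
- counting a known set;
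- drawing and broadcasting a uniform element of a known set.

Each step takes $O(1)$ traversals of a spanning tree and $O(\log^2n)$ bits per link.

To *resolve* $x$ is to broadcast it, count $N_1(x)$, and report $x$ if it is an outlier. To *clear* $x$ is to establish that $|N_c(x)|\ge s$. A cleared mote need not be reported.

All samples use fresh randomness. Their guarantees follow from Chernoff bounds, except in Lemma 4, where we use the Vapnik–Chervonenkis theorem. Sample sizes are chosen so that each guarantee fails with probability at most $n^{-5}$. Until a failure occurs we use only $\tilde O(n)$ samples. Hence all guarantees, including that of Section 3.1, hold together with probability at least $1-1/n$. We assume that they do.

**Screening.** Both protocols begin by drawing $O(\log n)$ points of $P$. This sample estimates every $|N_1(x)|$ and $|N_c(x)|$ to within $s/16$. Let $E$ be the set of motes whose estimate of $|N_1(x)|$ is below $3s/4$. These motes are broadcast and reported. Among the others, we clear those whose estimate of $|N_c(x)|$ is at least $17s/16$. The remaining motes form the undecided set $A$. We obtain two properties.

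- **(S1)** Every mote of $E$ is an outlier. Every other mote has at least $s/2$ neighbors, one of which is in the sample.
- **(S2)** Every non-outlier $x\in A$ satisfies $|N_c(x)\setminus N_1(x)|<s/8$.

### 3.3. Bridges

We will divide the undecided motes into sets that resemble mutually orthogonal vectors around a center $o$. Such a set can be cleared cheaply unless its members have private supporters, which are close to one member but far from most. A private supporter has neighbors of its own, and this restricts the geometry.

**Definition 1.** A triple $(x,y,z)$ is a *bridge over $o$* if
$$\|x-y\|\le1,\qquad \|y-z\|\le1,\qquad x-o\perp z-o,\qquad \|x-o\|^2+\|y-o\|^2\ge c^2,$$
and either $\|x-z\|\le1$ (a *near* bridge) or $\|x-z\|\ge c$ (a *far* bridge). Its *height* is $\|x-o\|$.

**Lemma 1.** *Let $u=c^2$, and let $(x,y,z)$ be a bridge of height $a\le1$ over the origin. Let $x_1$ be a vector of norm $b\le1$ with $x_1\perp z$ and $\langle x_1,y\rangle=\langle x,y\rangle$; for example, $x_1=x$. Then $b>0$, and*
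$$a<1\quad\text{and}\quad\frac{(u-1)^2}{b^2}+\frac{(u-2)^2}{1-a^2}\le4\qquad\text{if the bridge is near}, \tag{2}$$
$$\frac{(u-1)^2}{b^2}+\frac1{u-a^2}\le4\qquad\text{if the bridge is far}. \tag{3}$$

PROOF. Write $a^2+\|y\|^2=u+\delta$ with $\delta\ge0$. Take a line through the origin that contains $z$ and is orthogonal to $x_1$, oriented so that $z$ has coordinate $D\ge0$. Let $g$ be the coordinate of $y$ along this line and $v$ its distance from the line. Since $\|y-z\|\le1$, we have $v\le1$ and $|g-D|\le\bar v$, where $\bar v=\sqrt{1-v^2}$. Since $\|x-y\|\le1$,
$$2bv\ge2\langle x,y\rangle\ge u-1+\delta. \tag{4}$$
In particular $b>0$.

For a near bridge, $a^2+D^2\le1$. Hence
$$u\le a^2+v^2+(D+\bar v)^2\le2+2\bar v\sqrt{1-a^2}.$$
As $u>2$, this gives $a<1$ and $2\bar v\ge(u-2)/\sqrt{1-a^2}$. Combining it with (4) and $v^2+\bar v^2=1$ proves (2).

For a far bridge, $D\ge D_0:=\sqrt{u-a^2}>1$, so $g\ge D_0-\bar v>0$. Therefore
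$$D_0^2+\delta=v^2+g^2\ge1+D_0^2-2D_0\bar v,$$
which gives $2\bar v\ge(1-\delta)/D_0$. Using $\max(1-\delta,0)^2\ge1-2\delta$, we conclude that
$$4=4v^2+4\bar v^2\ge\Big(\frac{(u-1)^2}{b^2}+2\delta\Big)+\Big(\frac1{D_0^2}-2\delta\Big).$$
This is (3). □

**Lemma 2.** *The following configurations do not exist.*

*(a) For $c>c_2$: a bridge of height at most $1$.*

*(b) For $c>c_1$: points $o,o',x,y,z,y',z'$ with $\|x-o\|\le1$, such that $(x,y,z)$ is a bridge over $o$, $(x,y',z')$ is a bridge over both $o$ and $o'$, and $x-o'$ is orthogonal to $o-o'$, $y-o'$ and $z-o'$.*

*(c) For $c>c_1$: points $o,p,x,y,z$ such that $y-p$ is orthogonal to $o-p$ and $z-p$, and*
$$\|x-o\|^2\le\tfrac12,\quad \|x-y\|\le1,\quad\|y-z\|\le1,\quad\|x-z\|\ge c,\quad\|x-p\|^2+\|y-p\|^2\ge c^2.$$

*Moreover, there is $\eta=\eta(c)\in(0,1/100]$ with the following property. Among points within distance $2$ of $x$, these configurations remain impossible when each condition on an inner product or on squared distances may fail by $12\eta$.*

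PROOF. Let $u=c^2$.

(a) Apply Lemma 1 with $b=a$. By Cauchy–Schwarz, the sum in (2) is at least $(2u-3)^2>4$. The sum in (3) is $F(u,a^2)>F(c_2^2,1)=4$.

For (b) and (c), the same use of (3) shows:
$$\text{if }c>c_1,\text{ every far bridge has squared height greater than }\tfrac12. \tag{5}$$

(b) Since $u>2.313$, we have $(u-1)^2>1.7239$ and $(u-2)^2>0.0979$. The function $1.7239/\lambda+0.0979/(1-\lambda)$ is convex on $(0,1)$. It is below $4$ at $\lambda=0.8$, and above $4$ at $0.45$ and at $0.96$. By (2), the squared height of a near bridge therefore lies in $(0.45,\,0.96)$.

Put $o=0$, $a=\|x\|$, $b=\|o'\|$ and $a'=\|x-o'\|$, so that $a^2=b^2+a'^2$. If $(x,y',z')$ is far, then $a'^2>1/2$ by (5). If it is near, then $a'^2>0.45$ and $a^2<0.96$. In both cases,
$$a'^2>0.45\qquad\text{and}\qquad b^2<0.51.$$

The vector $x-o'$ is orthogonal to $y$ and $z$, so Lemma 1 applies to $(x,y,z)$ with $x_1=o'$. It gives $b^2\ge(u-1)^2/4>0.43$, and hence $a^2>0.88$. The sums in (2) and (3) increase with $u$, so we may bound them below by taking $u=2.313$. Their first term exceeds $1.7239/0.51>3.38$. Their second terms exceed $0.0979/0.12>0.81$ and $1/1.433>0.69$, respectively. Both sums exceed $4$, a contradiction.

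(c) Put $p=0$. Then $y\ne0$, since otherwise $c\le\|x\|\le1$. Write $x=x_1+x_2$, with $x_1\perp y$ and $x_2$ parallel to $y$. Since $o\perp y$, we have $\|x_2\|^2\le\|x-o\|^2\le1/2$. Also $x_2\perp z-x_1$, and
$$\|x_2\|^2+\|y-x_1\|^2=\|x\|^2+\|y\|^2\ge c^2.$$
So $(x,y,z)$ is a far bridge over $x_1$ of height $\|x_2\|$, contrary to (5).

For the last assertion, note that each configuration has at most seven points and can be moved isometrically into a fixed ball of $\mathbb R^6$. If relaxed configurations existed for arbitrarily small $\eta$, a subsequence would converge to an exact one. □

Fix this $\eta$, and put $\gamma=\alpha/400$.

### 3.4. Round Sets

The following decomposition adapts the ball-shrinking idea of data-dependent hashing [6].

**Definition 2.** A nonempty set $C\subseteq P$ is *round*, with center $o$ and radius $a\le1$, if it lies in the ball $B(o,a)$ and every ball of squared radius $a^2-\eta^2$ contains at most $\gamma|C|$ of its points. The second condition is vacuous if $a<\eta$.

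For any point $q\in\mathbb R^d$, let $d_C(q)=\sqrt{a^2+\|q-o\|^2}$. We say that $x\in C$ is *square to $q$* if
$$\|x-o\|^2\ge a^2-\eta^2\qquad\text{and}\qquad|\langle x-o,q-o\rangle|\le\eta\|q-o\|.$$

**Lemma 3.** *Let $C$ be round and let $q$ be any point.*

*(i) At most $3\gamma|C|$ points of $C$ are not square to $q$.*

*(ii) Every $x\in C$ satisfies $\|x-q\|\le\sqrt2\,d_C(q)$.*

*(iii) If $x$ is square to $q$, then $\big|\|x-q\|-d_C(q)\big|\le3\eta$.*

PROOF. Let $w$ be a unit vector in the direction of $q-o$, chosen arbitrarily if $q=o$. A point that is not square to $q$ lies in a ball of squared radius $a^2-\eta^2$ centered at $o$, $o+\eta w$ or $o-\eta w$. This proves (i). Part (ii) follows from $\|x-q\|\le a+\|q-o\|$.

For (iii), the squares of the two quantities differ by at most $\eta^2+2\eta d_C(q)$. If $d_C(q)\ge\eta$, divide by their sum. Otherwise use (ii). □

**Lemma 4.** *Let $G$ be a known set contained in a unit ball, and let at most two reference points be given. In $\tilde O(1)$ steps, $G$ can be partitioned into $O(\log n)$ known round sets, with centers and radii known to all clusterheads, so that every point is square to the reference points in its own set.*

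PROOF. Put $J=\lfloor\eta^{-2}\rfloor$ and $\theta=\gamma/8$. Balls in $\mathbb R^d$ have VC dimension $d+1=O(\log n)$. By [5], a sample of $O(\log n)$ points therefore estimates the fraction of $G$ in every ball to within the constant $\theta^{J+1}/2$.

Take the largest $j\le J$ for which some ball $B$ of squared radius $1-j\eta^2$ contains a $\theta^j$ fraction of the sample. The value $j=0$ qualifies. All clusterheads choose the same $B$ by a fixed rule.

The set $C_0=G\cap B$ has at least $\theta^j|G|/2$ points. By maximality of $j$, a ball of squared radius $1-(j+1)\eta^2$ contains at most $2\theta^{j+1}|G|\le\gamma|C_0|/2$ points of $G$. Remove from $C_0$ the points that are not square to some reference point. By Lemma 3(i), at least half of $C_0$ remains, so the remainder is round. It contains a constant fraction of $G$. Repeat on the rest of $G$. □

### 3.5. Support Credits

A round set $C$ divides $P$ into an *inner zone*, a *shell* and an *outer zone*:
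$$I=\{q:d_C(q)\le1+3\eta\},\qquad O=\{q:d_C(q)>c-3\eta\},\qquad S=P\setminus(I\cup O).$$
By Lemma 3(ii), $I\subseteq N_c(x)$ for every $x\in C$. By Lemma 3(iii), if $x$ is square to $q\in S$, then $1<\|x-q\|\le c$. Also $C\subseteq I\cup S$, because $d_C\le\sqrt2$ on $C$.

Given a known set $Q$, count $Q\cap I$ and $Q\cap S$. If $Q\cap S$ is nonempty, draw $O(\log n)$ points from it, to estimate within $1/8$ the fraction of it that lies in each $N_c(x)$. For $x\in C$, define the *credit*
$$\mathrm{cr}_C(x,Q)=|Q\cap I|+\begin{cases}|Q\cap S|/2&\text{if the estimate is at least }3/4,\\0&\text{otherwise.}\end{cases}$$
After these $O(\log n)$ steps, each clusterhead knows the credits of its own motes.

Call $x\in C$ *typical for $(C,Q)$* if it is square to all but at most $s/8$ points of $P$, and to at least $7/8$ of $Q\cap S$.

**Lemma 5.** *At most $|C|/8$ points of $C$ are not typical for $(C,Q)$. Every $x\in C$ satisfies*
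$$\mathrm{cr}_C(x,Q)\le|(N_c(x)\cap Q)\setminus O|,$$
*and every typical $x$ satisfies*
$$\mathrm{cr}_C(x,Q)\ge|(N_1(x)\cap Q)\setminus O|+\tfrac38|Q\cap S|.$$

PROOF. By Lemma 3(i) and Markov's inequality, the fraction of points that are not typical is at most $24\gamma/\alpha+24\gamma<1/8$.

The shell contributes to the credit only when at least $5/8$ of $Q\cap S$ lies in $N_c(x)$. This gives the upper bound. For typical $x$, at least $7/8$ of $Q\cap S$ lies in $N_c(x)\setminus N_1(x)$. So the shell contributes $|Q\cap S|/2$ to the credit, while $Q\cap S$ contains at most $|Q\cap S|/8$ neighbors of $x$. □

**Lemma 6.** *Let $x\in A$ be a non-outlier that is typical in each of one or two round sets. Then every $y\in P\setminus E$ has a neighbor $z$ such that $x$ is square to $z$ in each of these sets, and $\|x-z\|\notin(1,c]$.*

PROOF. By (S1), $y$ has at least $s/2$ neighbors. By typicality and (S2), at most $3s/8$ of them are excluded. □

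## 4. Our Protocols and Their Bandwidth Guarantees

After screening, both protocols proceed in phases. A phase assigns every mote of $A$ to a neighbor in the screening sample. Each resulting group lies in a unit ball, so Lemma 4 partitions $A$ into $O(\log^2n)$ round sets. We apply a *test* to each round set and remove from $A$ the motes that it clears or resolves. If a phase fails to halve $|A|$, we resolve all remaining motes. We stop when $A$ is empty.

**Proposition 1.** *Suppose that the test takes $\tilde O(f)$ steps, where $f\ge1$, clears only motes with $|N_c(x)|\ge s$, and leaves at most $|C|/4$ non-outliers of each round set $C$ undecided. Then the protocol produces a $c$-report in $\tilde O(f+t)$ steps.*

PROOF. Only outliers are reported, and no $c$-outlier is cleared, so the output is a $c$-report. There are $O(\log n)$ phases. A phase that starts with $m$ undecided motes ends with at most $m/4+t$. If it fails to halve their number, then $m<4t$, and resolving them takes $O(t)$ steps. Broadcasting $E$ takes at most $t$ steps. □

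For the rest of this section, $C$ is the round set under test. Its center is $o$, its radius is $a$, and its zones are $I,S,O$. Put $Q=O\setminus E$, and for $x\in C$ define
$$\ell_0(x)=\mathrm{cr}_C(x,P)+|N_1(x)\cap O\cap E|,\qquad \Delta(x)=|N_1(x)\cap Q|.$$
The clusterhead of $x$ can compute $\ell_0(x)$, because $E$ has been broadcast. The quantity $\Delta(x)$ is used only in the analysis. By Lemma 5,
$$|I|\le\ell_0(x)\le|N_c(x)\setminus Q|, \tag{6}$$
and every non-outlier $x$ that is typical for $(C,P)$ satisfies
$$\ell_0(x)\ge s-\Delta(x)+\tfrac38|S|. \tag{7}$$

### 4.1. The Polylogarithmic Mode: $c>c_2$

#### 4.1.1. Intercluster Processing

The test computes $\ell_0$ and clears every $x\in C$ with $\ell_0(x)\ge s$.

#### 4.1.2. Analysis

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $c>c_2$. In the model of Section 2, there is a protocol that, with probability at least $1-1/n$, produces a $c$-report and sends $\tilde O(1+t)$ bits over each link of a spanning tree.*

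PROOF. The test takes $O(\log n)$ steps, and by (6) it clears motes correctly. Let $x$ be a non-outlier that is typical for $(C,P)$. Suppose that it has a neighbor $y\in Q$, and choose $z$ by Lemma 6. Since $\|z-o\|\le3$ and $y\in O$,
$$|\langle x-o,z-o\rangle|\le3\eta,\qquad \|x-o\|^2+\|y-o\|^2\ge(c-3\eta)^2-\eta^2\ge c^2-12\eta. \tag{8}$$
Thus $(x,y,z)$ is a bridge of height at most $1$, up to the errors allowed in Lemma 2. This contradicts part (a).

Hence $\Delta(x)=0$, and $x$ is cleared by (7). At most $|C|/8$ non-outliers remain, so Proposition 1 applies with $f=1$. □

### 4.2. The Square-Root Mode: $c>c_1$

Bridges may now exist, so the test must also find support in $Q$. It computes three lower bounds $\ell_1,\ell_2,\ell_3$ on $|N_c(x)\cap Q|$. Each is $0$ unless assigned a value below.

#### 4.2.1. Intercluster Processing

Put $\tau=\lceil\sqrt n\rceil+|E|$. If $|C|\le100\tau$, resolve every mote of $C$. Otherwise compute $\ell_0$ and, if $Q$ is nonempty, run the following three stages.

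**Stage 1: sampling the outer zone.** Draw a sample $W$ of $O(\sqrt n\log n)$ points from $Q$. Consider any of the sets $Q\cap N_1(x)$ and $Q\cap N_c(x)$, for $x\in P$, and let $m$ be its size. The sample gives an estimate $\hat m$ with $|\hat m-m|\le(m+\tau)/10$.

Call $(10\hat m-\tau)/11$ the *lower estimate* of the set. It is at most $m$. If $m\ge\tau$, the lower estimate is at least $m/2$ and $W$ meets the set. Let $\ell_1(x)$ be the lower estimate of $Q\cap N_c(x)$.

**Stage 2: partitioning the outer zone.** This stage runs only if $|S|<3\tau$ and $|I|<s$. Call $y\in Q$ *rich* if the lower estimate of $Q\cap N_1(y)$ is at least $40\tau$. Broadcast the points of $Q$ that are not rich, and add them to $W$. Then repeat the following independently $O(\log n)$ times.

1. Draw points of $Q$ until every rich point has a drawn neighbor. This takes $O(\sqrt n\log n)$ dra ws. The first drawn neighbor of a rich point is its *anchor*.
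2. For each anchor $z$, apply Lemma 4 to the points anchored at $z$, with reference points $o$ and $z$. Call the resulting round sets *cells*.
3. Count each cell $K$, and add $O(\log n)$ random points of $K$ to $W$. These points meet every set $N_1(x)$ that contains more than a quarter of $K$.
4. For each $x\in C$, sum $|K|/2$ over the cells with $d_K(x)\le c-3\eta$.

Let $\ell_2(x)$ be the largest sum over the repetitions.

**Stage 3: refining $C$.** Assign each $x\in C$ that has a neighbor in $W$ to one such neighbor $w$. Apply Lemma 4 to the motes assigned to $w$, with reference points $o$ and $w$. If $x$ falls in the round set $C'$, put $\ell_3(x)=\mathrm{cr}_{C'}(x,Q)$.

Finally, clear every $x\in C$ with
$$\ell_0(x)+\max\{0,\ell_1(x),\ell_2(x),\ell_3(x)\}\ge s.$$

#### 4.2.2. Analysis

**Lemma 7.** *If Stage 2 runs, then $a^2\le1/2+4\eta$, and every non-outlier in $Q$ is rich.*

PROOF. We have $|C|>100\tau$ and $3\gamma<1/100$. So more than $99\tau$ points of $C$ satisfy $\|x-o\|^2\ge a^2-\eta^2$. Since $C\subseteq I\cup S$ and $|S|<3\tau$, one of them lies in $I$. Thus $2a^2-\eta^2\le(1+3\eta)^2$, which gives the first claim.

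Let $y\in Q$ be a non-outlier. More than $99\tau$ points of $C$ are square to $y$. By Lemma 3(iii), their distance from $y$ exceeds $c-6\eta>1$. Hence $y$ has at most $|I|+|S|-99\tau<s-96\tau$ neighbors in $I\cup S$. It has at most $\tau$ neighbors in $E$. It therefore has at least $95\tau$ neighbors in $Q$, and is rich. □

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $c>c_1$. In the model of Section 2, there is a protocol that, with probability at least $1-1/n$, produces a $c$-report and sends $\tilde O(\sqrt n+t)$ bits over each link of a spanning tree.*

PROOF. We verify the conditions of Proposition 1 with $f=\sqrt n+t$.

*Cost.* Resolving a small set takes $O(\tau)=O(\sqrt n+t)$ steps. Stage 2 creates $\tilde O(\sqrt n)$ cells and, by Lemma 7, broadcasts at most $t$ points that are not rich. Thus $|W|=\tilde O(\sqrt n+t)$. Each cell and each element of $W$ accounts for $\tilde O(1)$ steps.

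*Correctness of clearing.* By (6), it suffices to check that $\ell_1,\ell_2,\ell_3$ are at most $|N_c(x)\cap Q|$. For $\ell_1$ this holds by construction, and for $\ell_3$ by Lemma 5. For $\ell_2$, the cells of one repetition are disjoint subsets of $Q$. By Lemma 3, a cell with $d_K(x)\le c-3\eta$ has at least $(1-3\gamma)|K|$ points in $N_c(x)$.

*Progress.* Let $x$ be a non-outlier that is typical for $(C,P)$. If Stage 3 places it in a set $C'$, assume that it is also typical for $(C',Q)$. The sets $C'$ are disjoint, so by Lemma 5 these assumptions exclude at most $|C|/4$ motes. We show that $x$ is cleared. By (7), we may assume $\Delta(x)>0$, and it suffices to show that one of the three lower bounds is at least $\Delta(x)$.

*Case 1: $x$ has a neighbor in $W$.* Let $w$ be the neighbor to which $x$ is assigned, and let $o'$ be the center of $C'$. Suppose that $x$ has a neighbor $y'\in Q$ in the outer zone of $C'$.

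Apply Lemma 6, with the two round sets $C$ and $C'$, to obtain a neighbor $z$ of $w$ and a neighbor $z'$ of $y'$. Up to the errors in (8), $(x,w,z)$ is a bridge over $o$, and $(x,y',z')$ is a bridge over both $o$ and $o'$. In $C'$, the point $x$ is square to $z$ and to the reference points $o$ and $w$. This contradicts Lemma 2(b).

So no such $y'$ exists, and Lemma 5 gives $\ell_3(x)\ge\Delta(x)$.

*Case 2: $x$ has no neighbor in $W$.* By Stage 1, $\Delta(x)<\tau$. Three situations are immediate:

- If $|S|\ge3\tau$, then $\ell_0(x)\ge s$ by (7).
- If $|I|\ge s$, then $\ell_0(x)\ge s$ by (6).
- If $|N_c(x)\cap Q|\ge2\tau$, then $\ell_1(x)\ge\tau>\Delta(x)$.

We may therefore assume that Stage 2 runs and that $|N_c(x)\cap Q|<2\tau$.

The anchor of a rich point is uniform among at least $40\tau$ points of $Q$. It lies in $N_c(x)$ with probability at most $1/20$. By Markov's inequality, in each repetition there is probability at least $9/10$ that at least half of the rich neighbors of $x$ have their anchors outside $N_c(x)$. We include among our sampling guarantees that every mote with $|N_c(x)\cap Q|<2\tau$ has such a repetition. Fix one for $x$.

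All neighbors of $x$ in $Q$ are rich, since the other points of $Q$ belong to $W$. Hence at least $\Delta(x)/2$ of them have an anchor outside $N_c(x)$. Let $y$ be one, with anchor $z$, and let $K$ be its cell, with center $p$.

In $K$, the point $y$ is square to $o$ and $z$, both of which are within distance $3$ of $p$. By Lemma 7, $\|x-o\|^2\le1/2+4\eta$. If $d_K(x)>c-3\eta$, then as in (8),
$$\|x-p\|^2+\|y-p\|^2\ge c^2-12\eta,$$
contrary to Lemma 2(c). Thus $K$ contributes to the sum in Stage 2.

Since $x$ has no neighbor in $W$, it has at most $|K|/4$ neighbors in each cell $K$. The contributing cells contain at least $\Delta(x)/2$ neighbors of $x$, so their total size is at least $2\Delta(x)$. Therefore $\ell_2(x)\ge\Delta(x)$. □

## 5. Lower Bounds

The lower bounds hold even if each clusterhead knows the vectors of its motes exactly. They use the following theorem of Kalyanasundaram and Schnitger [8] and Razborov [9]. Alice holds $X\in\{0,1\}^m$ and Bob holds $Y\in\{0,1\}^m$, and at most one index has $X_i=Y_i=1$. Deciding whether such an index exists, with any constant success probability above $1/2$, takes $\Omega(m)$ bits. This holds with shared randomness and unlimited interaction.

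### 5.1. The Hard Inputs

We use the far bridges for which (3) is an equality. Let $(u,a^2)$ be either $(c_1^2,\frac12)$ or $(c_2^2,1)$, and put
$$D=\sqrt{u-a^2},\qquad v=\frac{u-1}{2a}.$$
Equation (1) says that $v^2+1/(4D^2)=1$. Take orthonormal vectors $e_0$ and $e_{i,0},e_{i,1}$ for $1\le i\le m$. For a unit vector $f\perp e_0$, define
$$x(f)=af,\qquad y(f)=\Big(D-\frac1{2D}\Big)e_0+vf,\qquad z=De_0.$$
Then $\|y(f)\|=D$, and
$$\|y(f)-z\|=1,\qquad\|x(f)-z\|^2=u,\qquad\|x(f)-y(f')\|^2=u-(u-1)\langle f,f'\rangle. \tag{9}$$
So $x(f)$ is at distance $1$ from its *partner* $y(f)$. It is at distance at least $\sqrt u$ from $z$ and from every $y(f')$ with $\langle f,f'\rangle\le0$.

Assume $\alpha\le1/4$. In both constructions, every mote not otherwise specified is placed at $z$. At least $s$ motes will be placed there, so neither they nor the motes at the points $y(f)$ are outliers.

**The linear instance, for $c<c_1$.** Take $(u,a^2)=(c_1^2,\frac12)$ and $m=s-1$. For each $i\le m$ there are three motes:

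- one controlled by Alice, at $x(e_{i,X_i})$;
- one fixed at $y(e_{i,0})$;
- one controlled by Bob, at $y(e_{i,1})$ if $Y_i=0$ and at $z$ otherwise.

This leaves $n-3(s-1)\ge s$ motes for $z$. Alice's $s-1$ motes are at pairwise distance $1$, so each of them has $s$ neighbors if its partner is present. The partner is absent exactly when $X_i=Y_i=1$. By (9), that mote then has only $s-1$ motes within distance $c$.

**The square-root instance, for $c<c_2$.** Take $(u,a^2)=(c_2^2,1)$ and $m=\lfloor\sqrt n/5\rfloor$. Fix $s-2m$ motes at the origin. For each $i\le m$ there are:

- two motes controlled by Alice, at $x(e_{i,X_i})$ and $x(-e_{i,X_i})$;
- $2m$ motes fixed at each of $y(e_{i,0})$, $y(-e_{i,0})$ and $y(-e_{i,1})$;
- $2m$ motes controlled by Bob, at $y(e_{i,1})$ if $Y_i=0$ and at $z$ otherwise.

This leaves $n-s-8m^2\ge s$ motes for $z$. A mote at the origin has $(s-2m)+2m=s$ neighbors. Each of Alice's motes has at least $s$ neighbors if its $2m$ partners are present.

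If $X_i=Y_i=1$, the partners of $x(e_{i,1})$ are absent. Its antipode is at distance $2>c$. By (9), it therefore has at most $(s-2m)+(2m-1)=s-1$ motes within distance $c$.

In both constructions, each player controls at most $n/4$ motes. Disjoint inputs produce no outlier. Intersecting inputs produce exactly one outlier, and it is a $c$-outlier.

### 5.2. Analysis

**Theorem 3.** *Fix $\alpha\in(0,1/4]$ and $1\le c<c_2$, and let $d\ge C_c\log n$ for a sufficiently large constant $C_c$. Suppose that two sets of clusterheads are $L\ge1$ hops apart and that each serves at least $n/4$ motes. Consider a protocol that, on every input with at most one outlier, has probability at least $2/3$ of producing a $c$-report with at most $M$ bits in total. Then $M=\Omega(L\sqrt n)$. If $c<c_1$, then $M=\Omega(Ln)$.*

PROOF. Use the appropriate construction of Section 5.1. It involves $O(n)$ possible positions, and its analysis uses only that certain distances are at most $1$ and others are at least $\sqrt u>c$. A Johnson–Lindenstrauss map fixed in advance, with distortion below $\sqrt u/c$, therefore reduces its dimension to $O(\log n)$.

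Put Alice's motes in the first set of clusters and Bob's in the second. For $1\le j\le L$, separate the clusterheads at fewer than $j$ hops from the first set from all other clusterheads. No link crosses two of these $L$ cuts.

The players choose a uniform cut, independently of the protocol's seed, and each simulates one side. They exchange the messages that cross the cut, and abort if these would exceed $100M/L$ bits. The player who simulates the base station announces whether the report is empty.

An execution with at most $M$ bits exceeds the limit on at most $1\%$ of the cuts. The players thus decide disjointness with probability at least $0.66$, using $O(1+M/L)$ bits. Hence $M=\Omega(Lm)$. □

**Corollary 1.** *Fix $\alpha\in(0,1/4]$, and let $d$ be at least a sufficiently large multiple of $\log n$, depending on $c$. On a path of $k\ge2$ equal clusters, and on inputs with at most one outlier, the optimal total communication for a $c$-report is*
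$$\tilde\Theta(kn)\ \text{ if }1<c<c_1,\qquad\tilde\Theta(k\sqrt n)\ \text{ if }c_1<c<c_2,\qquad\tilde O(k)\ \text{ if }c>c_2.$$

PROOF. The first and last $\lceil k/4\rceil$ clusters are at least $k/4$ hops apart, so Theorem 3 gives the lower bounds. For the first upper bound, send all the compressed points of Section 3.1 to the base station; that compression works for every $c>1$. The other upper bounds are Theorems 2 and 1. □

**Normalized Readings.** Before dimension reduction, all points of Section 5.1 have squared norm at most $2$. Given a distance threshold $r$, put $\kappa=r/\sqrt{1+2r^2}$ and apply the map
$$q\longmapsto\big(\kappa q,\ \sqrt{1-\kappa^2\|q\|^2}\big).$$
The images are unit vectors. On the ball of radius $\sqrt2$, this map multiplies distances by at least $\kappa$ and by at most $\kappa/\sqrt{1-2\kappa^2}=r$. The lower bounds therefore hold for cosine similarity when $c<c_1/\sqrt{1+2r^2}$ and $c<c_2/\sqrt{1+2r^2}$, respectively. These values approach $c_1$ and $c_2$ as the similarity threshold approaches $1$.

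**Bandwidth vs Accuracy Trade-off.** Take the cosine threshold $\Phi=0.99$, so that $r^2=0.02$, with a minimum support of 7% and at most one outlier. Suppose that pairs with cosine between $\Phi'$ and $\Phi$ may be treated either way. On a path of equal clusters, and in high dimension, the bandwidth per link is $\tilde\Theta(n)$ for $\Phi'=0.978$, is $\tilde\Theta(\sqrt n)$ for $\Phi'=0.975$, and is polylogarithmic for $\Phi'=0.971$.

## 6. Related Work

Knorr and Ng [3] introduced outliers defined by a distance and a fraction of the data. The works closest to ours are [1, 2], whose outlier definition and clustered architecture we adopt. They relate bitmap length to the accuracy of individual similarity tests, and do not give lower bounds for the whole task. Branch et al. [10] compute outliers in a sensor network exactly, by exchanging the points needed to justify each node's current answer.

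Relaxing a radius while counting exactly is the model of approximate range searching of Arya and Mount [11]. Distributed clustering with outliers has been studied through both protocols [12] and disjointness lower bounds [13]. There, outliers are points discarded to improve a clustering objective. Liu and Zhang [14] study statistics of similarity graphs in streams. We are not aware of earlier work that locates either of our thresholds or identifies the square-root regime.

Several of our tools come from elsewhere. Shrinking a ball until no slightly smaller ball holds many of its points is the decomposition used by Andoni and Razenshteyn [6]. The factor $\sqrt2$ in Lemma 3(ii) also underlies the furthest-neighbor approximation of Goel, Indyk and Varadarajan [7]. Adding two-party lower bounds over the cuts of a network is standard; see, for example, [15]. The new ingredients are the analysis of bridges, the two tests built on it, and the matching point sets.

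## 7. Conclusions

For an exact minimum support that is a fixed fraction, at most $1/4$, of the motes, high-dimensional Euclidean outlier detection has three bandwidth regimes.

**Generic Conclusions.** Both thresholds come from the same configuration at two heights. At height $1/\sqrt2$, the undecided motes are neighbors of one another. A single private supporter can then decide the status of each, so linearly many independent decisions fit in the network. At height $1$, the undecided motes lie within the tolerance of one another without being neighbors. In our construction each then needs about as many private supporters as there are undecided motes, which leaves room for $\Theta(\sqrt n)$ decisions. Theorems 1 and 2 show that no other arrangement is harder by more than logarithmic factors.

**Open Questions.** We have not determined the behavior at $c=c_1$ and $c=c_2$, the exact logarithmic factors, or the complexity when the minimum support is $o(n)$. Our protocols also use many traversals of the network, whereas [1] uses one. The best tolerance achievable with sublinear bandwidth in a single traversal remains open.
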